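# On the average number of Newton systems needed to solve a Gaussian linear program

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Todd's non-degenerate Gaussian model of linear programming with $n$ variables and $m$ equations, where $\gamma n\le m\le(1-\gamma)n$ for a fixed $\gamma>0$. An algorithm learns about the problem by solving the Newton systems of interior-point methods, with arbitrary non-negative diagonal scalings and arbitrary right-hand sides. We prove that for $0\le\varepsilon\le n^{1-\gamma}$ the smallest expected number of systems needed to find an $\varepsilon$-optimal solution is $\Theta(\ln n)$. The lower bound holds for every adaptive randomized algorithm of this kind. The upper bound is attained by an active-set method that returns the exact solution.

*Keywords:* Linear programming; Interior-point algorithm; Average complexity; Lower bound

## 1. Introduction

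An iteration of an interior-point method consists essentially in solving one or a few linear systems, formed from the constraint matrix and a diagonal scaling. The classical theory guarantees that $O(\sqrt n)$ such systems halve the duality gap. In computations, the total number of iterations appears to grow only like $\ln n$ [12]. This raises two questions: are $O(\ln n)$ systems enough on average, and could a better choice of scalings and directions need even fewer?

Mizuno, Todd and Ye [13] gave a heuristic explanation of small iteration counts, which treats the scaled null space as freshly random at every step. Rigorous work has mostly used the models of Todd [15]; see Ye [23], Anstreicher et al. [1] and Huang [9]. For the non-degenerate model, Ji and Potra [10] bounded the expected number of predictor–corrector iterations by $O(\min\{n^{1.5},m\sqrt n\ln n\})+\log_2|\ln\varepsilon|$. These results, like the smoothed analysis of Dunagan, Spielman and Teng [6], combine a worst-case rate with a probabilistic estimate of a condition number, so they retain a factor of at least $\sqrt n$. Xiong [22] obtained polynomial bounds for a first-order method on a related model. The recent method of [24] has $O(\ln(n/\varepsilon))$ outer iterations, but each of them solves a nonlinear problem. Lower bounds such as that of Todd and Ye [16] concern particular classes of methods on constructed instances. We know of no earlier average-case lower bound for methods with arbitrary scalings.

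In this paper we answer both questions for the model of [10], when $m/n$ is bounded away from $0$ and $1$. An explicit algorithm finds the exact solution with $O(\ln n)$ systems on average. Conversely, after $t\le c\ln n$ systems, a feasible point produced by any algorithm has, with probability tending to one, an objective error of at least $c_0^{t+1}n$. Hence no interior-point method that solves a bounded number of systems per iteration reaches a fixed accuracy in $o(\ln n)$ iterations. Our optimal algorithm is not a path-following method, and we do not decide whether a classical path-following method attains the same order.

The lower bound uses the fact that a matrix remains random on the subspace not yet explored, as do lower bounds for matrix–vector products [2,5]. A Newton direction depends nonlinearly on the matrix, but we show that this changes the conditional distribution only by a determinant with small fluctuations. We then show that the unknown part of the optimal solution behaves like Gaussian noise. For first-order methods such a description is familiar from state evolution [3]. The algorithm combines Peaceman–Rachford splitting [11] with Clarkson's idea of adding violated constraints [4].

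Throughout, $\|\cdot\|$ is the $l_2$-norm, $e=(1,\dots,1)^T$, and $P_H$ is the orthogonal projection onto $H$. The operations $|z|$, $z_\pm=\max\{\pm z,0\}$ and the product $\circ$ act componentwise. Positive constants $c,C$ depend only on $\gamma$ and may change from line to line, and $n$ is sufficiently large.

## 2. The random LP model and an active-set algorithm

Fix $0<\gamma\le\frac12$, let $\gamma n\le m\le(1-\gamma)n$, and put $d=n-m$. Let $A\in\mathbf R^{m\times n}$ have independent $N(0,1)$ entries, so that $L=\operatorname{Ker}A$ is a uniformly distributed subspace of dimension $d$. Todd's problems are

$$\text{(RLP)}\quad\min\{e^Tx:x\in e+L,\ x\ge0\},\qquad\text{(RLD)}\quad\min\{e^Ts:s\in e+L^\perp,\ s\ge0\}.$$

With probability one all $m\times m$ minors of $A$ are non-zero and the problem is *non-degenerate* [15]. This means that the optimal pair $(x^*,s^*)$ is unique, the support $\beta$ of $x^*$ is a basis, and the support $\nu$ of $s^*$ is its complement. Put $z^*=x^*-s^*$. For $x\in e+L$ and $s\in e+L^\perp$, orthogonality gives

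$$x^Ts=s^{*T}x+x^{*T}s=e^Tx+e^Ts-n,\qquad e^Tx-e^Tx^*=s^{*T}x.\tag{1}$$

A feasible $x$ is *$\varepsilon$-optimal* if $e^Tx-e^Tx^*\le\varepsilon$.

A *Newton system* is a linear system

$$Su+Xv=r,\qquad Au=r_p,\qquad A^Tw+v=r_d,\tag{2}$$

where $X,S$ are non-negative diagonal matrices and $X+S$ is non-singular. Zero diagonal entries represent limits of positive scalings, as in [18]; Remark 4.9 shows that they can be avoided when $\varepsilon>0$.

An *algorithm* repeatedly chooses $X,S,r,r_p,r_d$ as measurable functions of earlier answers and of its own random numbers. It receives the solution of (2), or is told that the system is singular. It may also multiply a vector by $A$ or $A^T$, which counts as one system. It has no other access to $A$, and all other computation is free. We count solutions rather than factorizations because $n$ right-hand sides with a single scaling already determine $L$.

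A *basic system* is the special case

$$(e-p)\circ u+p\circ v=r,\qquad u\in L,\quad v\in L^\perp,\qquad p\in[0,1]^n.\tag{3}$$

The choice $p=e/2$ computes the projections onto $L$ and $L^\perp$.

**Lemma 2.1.** *An algorithm using $t$ Newton systems can be simulated with at most $3t$ basic systems, preserving the joint distribution of $L$ and the output.*

**Proof.** Write $A=(AA^T)^{1/2}O$. The first factor is independent of $L$ and can be drawn by the simulator. Given it and $L$, the matrix $O$ vanishes on $L$ and is a uniformly random isometry from $L^\perp$ onto $\mathbf R^m$.

Suppose that $O$ has been drawn on $K\subset L^\perp$. To compute $Oh$, project $h$ onto $L^\perp$ and send the component orthogonal to $K$ to a random direction orthogonal to $OK$. To compute $O^Tw$, send the component of $w$ orthogonal to $OK$ to a random direction in $L^\perp\ominus K$, obtained by projecting a Gaussian vector. Thus a product costs one basic system.

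Subtracting $A^T(AA^T)^{-1}r_p$ from $u$ and $r_d$ from $v$, and scaling the rows, reduces (2) to (3). One more product gives $w$. □

Let $Y$ be a matrix whose rows are an orthonormal basis of $L^\perp$. By Laplace expansion and Jacobi's identity for complementary minors, the determinant of (3), as a map from $L\times L^\perp$ to $\mathbf R^n$, has absolute value

$$D_p(L)=\sum_{|Q|=m}\det(Y_Q)^2\prod_{i\in Q}p_i\prod_{i\notin Q}(1-p_i).\tag{4}$$

Call a partition $(B,U,N)$ of $\{1,\dots,n\}$ *admissible* if $|B|\le m$ and $|N|\le d$. Take $p=1,\frac12,0$ on $B,U,N$, respectively. Then $D_p(L)>0$, so for each $w\in\mathbf R^U$ one basic system gives the unique pair $x(w)\in e+L$, $s(w)\in e+L^\perp$ with

$$x_N=0,\qquad s_B=0,\qquad x_U+s_U=w.$$

Put $z(w)=x(w)-s(w)$ and fix $0<\delta\le1/16$. The *inner iteration* is

$$w^0=0,\qquad w^{k+1}=(1-\delta)|z_U(w^k)|.$$

It returns $(x(w^l),s(w^l))$ for $l=\lceil\delta^{-1}\ln(8/\delta)\rceil$.

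**Lemma 2.2.** *The returned pair and $z=x-s$ satisfy*

$$x^Ts\le-\frac\delta8\|z_U\|^2,\qquad\|\min\{x_U,s_U\}\|\le\delta\|z_U\|.\tag{5}$$

**Proof.** A change of $w$ produces orthogonal changes of $x$ and $s$, and only $U$ contributes to their inner product. Hence $w\mapsto z_U(w)$ is an isometry, and the iteration is a contraction with factor $1-\delta$. Its fixed point $\bar w$ satisfies $\|w^l-\bar w\|\le\delta\|\bar w\|/8$. Therefore $\|z_U\|\ge\frac78\|\bar w\|$ and

$$\big\|w^l-(1-\delta)|z_U|\big\|\le\frac\delta4\|\bar w\|\le\frac\delta2\|z_U\|.$$

Now use $4x^Ts=\|w^l\|^2-\|z_U\|^2$ and $2\min\{x_U,s_U\}=w^l-|z_U|$. □

The algorithm has constants $K_1,K_2,K_3,\tau_0,\delta$, chosen in Section 4. Put

$$\rho(\tau)=(n\tau^3)^{1/2},\qquad\tau_j=2^{-j}\tau_0,$$

and let $\ell$ be the largest $j$ with $n\tau_j\ge1$. The *partition of $z$ at level $\theta$* is $B=\{i:z_i>\theta\}$, $U=\{i:|z_i|\le\theta\}$, $N=\{i:z_i<-\theta\}$.

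**Algorithm.**

1. Run the inner iteration with $U=\{1,\dots,n\}$ and set $z^0=x-s$.
2. For $j=0,\dots,\ell-1$, take the partition of $z^j$ at level $K_1\tau_j$. If it is not admissible, set $z^{j+1}=z^j$. Otherwise perform $K_2$ rounds. In each round, run the inner iteration and move to $U$ all *violators*, namely the $i\in B$ with $x_i<0$ and the $i\in N$ with $s_i<0$. Set $z^{j+1}=x-s$ for the last pair computed.
3. For $j=\ell,\dots,0$, take the partition of $z^j$ at level $\rho(\tau_j)$. If it is admissible and $|U|\le K_3(n\tau_j)^{3/2}$, determine the affine map $w\mapsto(x(w),s(w))$ with $|U|+1$ systems. If some $w$ satisfies the linear conditions $x(w)\ge0$, $s(w)\ge0$, $e^Tx(w)+e^Ts(w)=n$, return this pair.
4. If no pair has been returned, determine $L$ by $n$ projections and solve the problem directly.

By (1), the output is always optimal. Apart from the systems, steps 1 and 2 use $O(n\ln n)$ arithmetic operations.

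## 3. Technical results

A *frame* is a pair $V=(V_+,V_-)$ of orthogonal subspaces, each of dimension at most $\ln n$. Put

$$H=(V_+\oplus V_-)^\perp,\quad\tilde d=d-\dim V_+,\quad\tilde m=m-\dim V_-,\quad\tilde n=\tilde m+\tilde d.$$

Let $\mu_V$ be the distribution of $L=V_+\oplus\tilde L$, where $\tilde L$ is a uniformly distributed $\tilde d$-dimensional subspace of $H$. The frame of an algorithm consists of the span of its answers $u$ and the span of its answers $v$.

A *weight* is a finite sum $\sum_k\det(YM_k)^2$, with fixed $n\times m$ matrices $M_k$, or the square root of such a sum. Let the rows of $\tilde Y$ be an orthonormal basis of $H\ominus\tilde L$. Block elimination shows that on the support of $\mu_V$ either $\det(YM)$ vanishes identically, or

$$|\det(YM)|=\text{const}\cdot|\det(\tilde Y|_E)|,\qquad E=P_H(\operatorname{Range}M\cap V_-^\perp),\quad\dim E=\tilde m.\tag{6}$$

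**Lemma 3.1.** *Let $L\sim\mu_V$ and fix $p,r$. Then (3) is either always singular or almost surely non-singular. In the second case, the distribution of $L$ given $(u,v)$ has a density proportional to a weight with respect to $\mu_{V'}$, where $V'=(V_++\mathbf Ru,\ V_-+\mathbf Rv)$.*

**Proof.** The first assertion holds because $D_p$ is analytic. In the non-singular case let $Z=(e-p)\circ V_+\oplus p\circ V_-$. Knowing $(u,v)$ is equivalent to knowing $(\tilde u,\tilde v)=(P_Hu,P_Hv)$. This pair is the unique solution in $\tilde L\times(H\ominus\tilde L)$ of

$$\Psi(\tilde u,\tilde v):=(e-p)\circ\tilde u+p\circ\tilde v\equiv r\pmod Z.$$

The determinant of this reduced system is a constant multiple of $D_p(L)$. Each of $\tilde u,\tilde v$ is a rational function of $L$, so it vanishes either identically or with probability zero.

Suppose that neither vanishes identically. Consider the triples $(\tilde L,\tilde u,\tilde v)$ with $0\ne\tilde u\in\tilde L$ and $0\ne\tilde v\in H\ominus\tilde L$, with the measure $d\mathfrak m=d\mu_V\,d\tilde u\,d\tilde v$. This measure is rotation invariant, and the rotations fixing $\tilde u,\tilde v$ act transitively on the possible $\tilde L$. Hence $\mathfrak m$ decomposes into a smooth measure on the pairs $(\tilde u,\tilde v)$ and the measures $\mu_{V'}$ on the fibres. Since $\Psi$ depends only on the pair, the coarea measure $\mathfrak m_r$ on $\{\Psi\equiv r\}$ has the same fibre measures. Where $D_p\neq0$, the change of variables to $(\tilde L,\Psi)$ gives $D_p\,d\mathfrak m=\text{const}\cdot d\mu_V\,d\Psi$. Thus $\mu_V=\text{const}\cdot D_p\,\mathfrak m_r$, and the conditional density is proportional to $D_p$.

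Suppose that only $\tilde v$ vanishes identically. Then $\tilde u$ is the unique point of $\tilde L$ in a fixed affine space $h+E\subset H$ not containing $0$, and so $\dim E=\tilde m$. The same argument for the pairs $(\tilde L,\tilde u)$ and the map $\tilde u\mapsto\tilde u\bmod E$ gives the weight $|\det(\tilde Y|_E)|$. The case $\tilde u\equiv0$ is symmetric. If both vanish, nothing is learned, and the constant $1=\sum_Q\det(Y_Q)^2$ is a weight. □

**Lemma 3.2.** *Suppose that an algorithm has solved $t\le\ln n$ basic systems and has frame $V$. For every measurable set $\mathcal N$ of subspaces, which may depend on the answers,*

$$P(L\in\mathcal N\mid\text{answers})\le\exp(C\ln^3n)\,\mu_V(\mathcal N)^{1/2}.$$

**Proof.** Fix the random numbers of the algorithm. By Lemma 3.1 and Bayes' rule, the conditional density $f$ with respect to $\mu_V$ is proportional to a product $D_1\cdots D_t$ of weights.

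For a positive random variable $Z$ and $q>0$, put $m_q(Z)=E[Z^q]/\exp(qE\ln Z)\ge1$. This quantity is multiplicative over independent factors. Realize $\tilde L$ as the kernel of a Gaussian map $G:H\to\mathbf R^{\tilde m}$, so that $GG^T$ is independent of $\tilde L$.

Let $D=\sum_k\det(YM_k)^2$. By (6), a multiple of $D\det(GG^T)$ is a convex combination of variables distributed as the squared determinant of a Gaussian matrix of order $\tilde m$. That squared determinant is a product of independent variables $\chi_1^2,\dots,\chi^2_{\tilde m}$. For $q\ge1$, convexity of the $q$th power and concavity of the logarithm give

$$m_q(D)\le m_q\big(D\det GG^T\big)\le\prod_{j\le\tilde m}m_q(\chi_j^2)\le\exp(Cq^2\ln n).$$

The last step uses $(\ln\Gamma)''(y)\le C/y$ for $y\ge\frac12$. Also $m_{2q}(D^{1/2})=m_q(D)$. The inequalities of Hölder and Jensen now yield

$$\int f^2\,d\mu_V\le\prod_jm_{2t}(D_j)^{1/t}\le\exp(Ct^2\ln n),$$

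and the Cauchy–Schwarz inequality completes the proof. □

The parts of the optimal pair not captured by a frame, and their sizes per coordinate, are

$$h_p=P_H(x^*-e),\quad h_d=P_H(s^*-e),\qquad\sigma_p=\|h_p\|/\sqrt{\tilde m},\quad\sigma_d=\|h_d\|/\sqrt{\tilde d}.$$

We first consider the same vectors for the basic solution of a *fixed* index set $\beta$ that is almost surely a basis under $\mu_V$. The spaces $E=P_H(\mathbf R^\beta\cap V_-^\perp)$ and $E'=P_H(\mathbf R^\nu\cap V_+^\perp)$ are orthogonal and have dimensions $\tilde m$ and $\tilde d$. We have $h_p\in\xi+E$ and $h_d\in\eta+E'$ for fixed vectors $\xi\in E'$ and $\eta\in E$. If $\tilde L$ is the graph of $-T:E'\to E$, then

$$h_p=\xi-T\xi,\qquad h_d=\eta+T^T\eta.$$

Assume $\xi,\eta\ne0$ and let $\hat\xi,\hat\eta$ be the corresponding unit vectors. Write $T\hat\xi=a\hat\eta+t_p$ and $T^T\hat\eta=a\hat\xi+t_d$, with $t_p\perp\hat\eta$ and $t_d\perp\hat\xi$.

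**Lemma 3.3.** *The density of $(a,t_p,t_d)$ is*

$$c_*(1+a^2)(1+a^2+\|t_p\|^2)^{-(\tilde m+1)/2}(1+a^2+\|t_d\|^2)^{-(\tilde d+1)/2},$$

*where $c_*=\pi^{-\tilde n/2}\,\Gamma(\frac{\tilde m+1}2)\,\Gamma(\frac{\tilde d+1}2)$.*

**Proof.** In the coordinates $T$, the uniform distribution has the standard density proportional to $\det(I+T^TT)^{-\tilde n/2}$. Choose orthonormal bases beginning with $\hat\eta$ and $\hat\xi$. The first row of $T$ is $r^T=(a,t_d^T)$. Write the remaining rows as $T_1(I+rr^T)^{1/2}$. Then

$$\det(I+T^TT)=(1+\|r\|^2)\det(I+T_1^TT_1).$$

Hence $r$ and $T_1$ are independent, and $r$ has density proportional to $(1+\|r\|^2)^{-(\tilde d+1)/2}$. The same substitution shows that a column $y$ of $T_1$ has density proportional to $(1+\|y\|^2)^{-(\tilde m+1)/2}$. By rotation invariance, $t_p$ given $r$ is distributed as $(1+a^2)^{1/2}y$. Normalizing the two densities gives $c_*$. □

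The next lemma concerns the *optimal* basis. It loses no factor $\binom nm$, because different bases produce different directions.

**Lemma 3.4.** *Let $L\sim\mu_V$ and $\lambda>0$. Let $\mathcal S$ be a subset of the unit sphere of $H$ with normalized measure $|\mathcal S|$. The probability that the problem is non-degenerate, that $0<\lambda\sigma_d\le\sigma_p\le(1+1/n)\lambda\sigma_d$, and that the direction of $h_p-\lambda h_d$ lies in $\mathcal S$ is at most $C\sqrt n\,|\mathcal S|$.*

**Proof.** Fix a basis. We may assume $\xi,\eta\ne0$, since otherwise $\sigma_p\sigma_d=0$. After replacing $\eta$ by $\lambda\eta$,

$$\zeta:=h_p-\lambda h_d=(\xi-\eta)-a(\|\xi\|\hat\eta+\|\eta\|\hat\xi)-\|\xi\|t_p-\|\eta\|t_d.$$

The four terms are orthogonal. Thus $\zeta$ ranges over a hyperplane at distance $b=\|\xi-\eta\|$ from the origin, with Jacobian $b\|\xi\|^{\tilde m-1}\|\eta\|^{\tilde d-1}$. Radial projection multiplies densities by $\|\zeta\|^{\tilde n}/b$. By Lemma 3.3, the direction of $\zeta$ has the surface density

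$$c_*\frac{(1+a^2)\|\xi\|^2\|\eta\|^2\|\zeta\|^{\tilde n}}{b^2\|h_p\|^{\tilde m+1}\|\lambda h_d\|^{\tilde d+1}}\le c_*\Big(\frac{\|\zeta\|}{\|h_p\|}\Big)^{\tilde m}\Big(\frac{\|\zeta\|}{\|\lambda h_d\|}\Big)^{\tilde d}.$$

Here we used $(1+a^2)\|\xi\|\|\eta\|\le\|h_p\|\|\lambda h_d\|$ and $\|\xi\|\|\eta\|\le b^2$. Under the condition on $\lambda$, the right side is at most $Cc_*(\tilde n/\tilde m)^{\tilde m/2}(\tilde n/\tilde d)^{\tilde d/2}$. By Stirling's formula this is at most $C\sqrt n$ times the uniform density.

It remains to show that two subspaces with different optimal bases cannot give the same direction. Mark the second by primes, and put $\phi=h_p+\lambda h_d$, so that $\|\phi\|=\|\zeta\|$. Since $x^*-x^{*\prime}\perp V_-$ and $s^*-s^{*\prime}\perp V_+$,

$$\|\phi-\phi'\|^2-\|\zeta-\zeta'\|^2=4\lambda(x^*-x^{*\prime})^T(s^*-s^{*\prime})<0.$$

Equal directions would give $\|\zeta-\zeta'\|=\big|\|\phi\|-\|\phi'\|\big|\le\|\phi-\phi'\|$, a contradiction. □

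The last two results of this section concern the unconditioned model. They are proved in the Appendix.

**Lemma 3.5.** *Let $0<\theta_*\le1$. With probability at least $1-C\exp(-cn\theta_*)$ we have $\|z^*\|\le C\sqrt n$ and, for all $\theta\ge\theta_*$,*

$$\sum_i\exp(-|z_i^*|/\theta)\le Cn\theta,\quad\text{and hence}\quad\#\{i:|z_i^*|\le\theta\}\le Cn\theta,\tag{7}$$

$$\#\{i\in\beta:x_i^*\le\theta\}\ge cn\min\{\theta,1\},\qquad\#\{i\in\nu:s_i^*\le\theta\}\ge cn\min\{\theta,1\}.\tag{8}$$

Call a set $U$ *$\tau$-covering* if it misses at most $\kappa_0n\tau$ of the indices with $|z_i^*|\le\tau$, where $\kappa_0$ is the constant of the next lemma.

**Lemma 3.6.** *There are constants $\kappa_0,\bar\tau>0$ and $C_1\ge1$ such that, for $0<\tau_*\le\bar\tau$, the following holds with probability at least $1-C\exp(-cn\tau_*)$. Whenever $\tau\in[\tau_*,\bar\tau]$, $U$ is $\tau$-covering, and $x\in e+L$ satisfies $\|(x_U)_-\|\le\rho(\tau)$ and $s^{*T}|x|\le\rho(\tau)^2$, we have*

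$$\big\|(|x-x^*|-x^*/2)_+\big\|\le C_1\rho(\tau),\qquad\|x-x^*\|\le C_1\tau\sqrt n.$$

*The same holds with the primal and dual problems interchanged.*

## 4. The average number of Newton systems

### 4.1. The upper bound

Define

$$\operatorname{err}(x,s)=\big\|(|x-x^*|-x^*/2)_+\big\|+\big\|(|s-s^*|-s^*/2)_+\big\|.$$

For a run of the inner iteration, let $M=(B\cap\nu)\cup(N\cap\beta)$ be the set of misclassified indices, and let $M^-$ be the set of violators in $M$. At a misclassified index or a violator, the variable that should be positive is non-positive. Hence every set $Q$ of such indices satisfies

$$\|z_Q^*\|\le2\operatorname{err}(x,s).\tag{9}$$

**Lemma 4.1.** *Suppose that the conclusions of Lemma 3.6 hold at scale $\tau$, that $U$ is $\tau$-covering, and that with $\rho=\rho(\tau)$*

$$32\delta\|z_U^*\|^2\le\rho^2,\qquad\|z^*_{M^-}\|\le\rho/(8C_1).$$

*Then $\operatorname{err}(x,s)\le2C_1\rho$.*

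**Proof.** Let $q$ equal $x$ on $\nu$ and $s$ on $\beta$. It vanishes outside $U\cup M$. By (1) and (5),

$$|z^*|^T|q|=x^Ts+2|z^*|^Tq_-\le-\frac\delta8\|z_U\|^2+2\delta\|z_U^*\|\|z_U\|+2\|z^*_{M^-}\|\|q\|.$$

Consequently

$$|z^*|^T|q|+\frac\delta{16}\|z_U\|^2\le\Theta:=16\delta\|z_U^*\|^2+2\|z^*_{M^-}\|\|q\|,$$

and (5) gives $\|\min\{x_U,s_U\}\|^2\le\Theta$. Put $\alpha=\max\{1,\Theta/\rho^2\}$. Lemma 3.6 applies to $x^*+(x-x^*)/\alpha$ and $s^*+(s-s^*)/\alpha$, and yields $\|q\|\le2C_1\alpha\rho$. Therefore $\Theta\le(1+\alpha)\rho^2/2$, which forces $\alpha=1$. Thus Lemma 3.6 applies to $x$ and $s$ themselves. □

Let $\mathcal E_j$ be the event that the conclusions of Lemmas 3.5 and 3.6 hold down to a sufficiently small constant multiple of $\tau_j$. Then $P(\mathcal E_j)\ge1-C\exp(-cn\tau_j)$.

**Lemma 4.2.** *The constants of the algorithm can be chosen so that, on $\mathcal E_j$, the pair defining $z^j$ has $\operatorname{err}\le\rho(\tau_j)$.*

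**Proof.** For $j=0$ we have $M=\emptyset$ and $\|z^*\|\le C\sqrt n$, so Lemma 4.1 applies once $\delta$ is small in terms of $\tau_0$.

Assume the assertion for $j$, and write $\tau=\tau_j$ and $\rho=\rho(\tau)$. The vector $f=(|z^j-z^*|-|z^*|/2)_+$ has $\|f\|\le\rho$. The partition at level $K_1\tau$ has the following properties.

(i) On $M$ we have $f_i\ge K_1\tau+|z_i^*|/2$. Hence $\|z_M^*\|\le2\rho$ and $|M|\le n\tau/K_1^2$.

(ii) If $i\notin U$ and $|z_i^*|\le K_1\tau/3$, then $f_i\ge K_1\tau/2$. There are at most $4n\tau/K_1^2$ such indices.

(iii) If $i\in U$ and $|z_i^*|\ge4K_1\tau$, then $f_i\ge|z_i^*|/4$. With (7), this gives $\|z_U^*\|\le CK_1^{3/2}\rho$.

Put

$$\rho_1=\rho/(200C_1^3),\qquad\rho_2=32C_1^2\rho_1,\qquad\rho_3=16C_1\rho.$$

These correspond to three constant multiples of $\tau$. By (ii), $U$ is covering at these scales if $K_1$ is large. By (8), (i) and (ii), we may also arrange that $|U\cap\beta|$ and $|U\cap\nu|$ are at least $|M|$, so the partition is admissible. Both properties persist when $U$ grows. Take $\tau_0\le\bar\tau/K_1$, and choose $K_2$ so that $2\rho/\sqrt{K_2}\le\rho_1/(8C_1)$.

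Finally choose $\delta$ so that $32\delta(CK_1^{3/2}\rho+4K_2C_1\rho_3)^2\le\rho_1^2$. By induction on the rounds, Lemma 4.1 with $\rho_3$ and (9) show that each round increases $\|z_U^*\|$ by at most $4C_1\rho_3$. Hence $32\delta\|z_U^*\|^2\le\rho_1^2$ in every round.

The sets $M^-$ of different rounds are disjoint subsets of the initial $M$. So some round has $\|z^*_{M^-}\|\le\rho_1/(8C_1)$. In that round, Lemma 4.1 and (9) give $\|z_M^*\|\le4C_1\rho_1=\rho_2/(8C_1)$. Since $M$ only shrinks, Lemma 4.1 with $\rho_2$ applies to the last round. It gives $\operatorname{err}\le2C_1\rho_2=0.32\rho\le\rho(\tau/2)$. □

**Proposition 4.3.** *The algorithm returns an optimal pair after an expected number $O(\ln n)$ of basic systems.*

**Proof.** Steps 1 and 2 always use $O(\ln n)$ systems. On $\mathcal E_j$, the partition of $z^j$ at level $\rho(\tau_j)$ has $M=\emptyset$, since a misclassified index would have $f_i>\rho(\tau_j)$. Moreover $|z_i^*|\le4\rho(\tau_j)$ on $U$, so (7) gives $|U|\le K_3(n\tau_j)^{3/2}$ for a suitable $K_3$. Thus attempt $j$ of step 3 succeeds on $\mathcal E_j$, with $w=|z_U^*|$.

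Attempt $j<\ell$ is therefore made only if $\mathcal E_{j+1}$ fails. The expected cost of steps 3 and 4 is at most

$$C+C\sum_{j<\ell}(n\tau_j)^{3/2}\exp(-cn\tau_j)+Cn\exp(-cn)=O(1).\qquad\square$$

### 4.2. The lower bound

Let $\mathcal R$ be the event that the problem is non-degenerate and that the conclusions of Lemmas 3.5 and 3.6 hold down to the scale $n^{-0.9}$. Then $P(\mathcal R)\to1$. For a frame $V$, call a set of subspaces *negligible* if its $\mu_V$-measure is at most $\exp(-cn^{1/3})$. By Lemma 3.2, we may discard a negligible set after each of the first $\ln n$ basic systems and lose only probability $o(1)$.

Let $W=\mathbf Re+V_++V_-$. A *test* is a family of sets $S_i(\theta)\subset\mathbf R$, $i=1,\dots,n$, with $O(\ln n)$ real parameters $\theta$. The condition $g\in S_i(\theta)$ must be a Boolean combination of boundedly many polynomial inequalities of bounded degree in $(g,\theta)$. We shall use a bounded number of tests, all determined by $V$ and the next query. Call $\zeta\in\mathbf R^n$ *typical* if it has the following three properties.

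(T1) For each of these tests and every $\theta$, the number $\#\{i:\zeta_i\in S_i(\theta)\}$ is within $n^{0.7}$ of its mean for a standard Gaussian vector.

(T2) $\sum_{|\zeta_i|>\ln n}\zeta_i^2\le\sqrt n$.

(T3) $|\zeta^Th|\le n^{0.2}\|h\|$ for all $h=w+\operatorname{sgn}(w)\circ w'$ with $w,w'\in W$, where $\operatorname{sgn}0=1$.

**Lemma 4.4.** *Let $g$ be a standard Gaussian vector and $K$ a fixed subspace of dimension $O(\ln n)$. With probability at least $1-\exp(-cn^{1/3})$, all vectors $\pm(ag+h)$ with $|a-1|\le n^{-1/3}$, $h\in K$ and $\|h\|\le n^{1/6}$ are typical.*

**Proof.** Add $a$ and $h$ to the parameters. By Warren's bound [21], $O(n)$ polynomials of bounded degree in $O(\ln n)$ variables have $n^{O(\ln n)}$ sign patterns. Symmetrization therefore bounds the expected supremum of the deviations of the counts from their means by $C\sqrt n\ln n$. By the bounded difference inequality, this supremum is at most $n^{2/3}$ with the stated probability. Replacing $ag+h$ by $g$ changes a mean by $O(n|a-1|+\|h\|_1)=O(n^{2/3})$. This proves (T1).

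Gaussian concentration bounds $\|(|g|-\frac14(\ln n)e)_+\|$ by $n^{1/6}$, which gives (T2). The vectors in (T3) lie in $n^{O(\ln n)}$ subspaces of dimension $O(\ln n)$. A union bound shows that the projections of $g$ onto them have norm at most $n^{1/6}$. □

Put $\sigma=\max\{\sigma_p,\sigma_d\}$, $\hat x=x^*-h_p$ and $\hat s=s^*-h_d$. Then $\hat x\in e+V_+$ and $\hat s\in e+V_-$, and $\sigma\le C$ on $\mathcal R$.

**Lemma 4.5.** *There is a constant $\Lambda$ such that the following holds on $\mathcal R\cap\{\sigma\ge n^{-1/5}\}$, outside a negligible set. We have $\min\{\sigma_p,\sigma_d\}\ge c\sigma$. For some $\bar\sigma_d\in[\sigma_d,2\sigma_d]$, put*

$$y=x^*/\sigma_p-s^*/\bar\sigma_d,\qquad\hat y=\hat x/\sigma_p-\hat s/\bar\sigma_d\in W.$$

*Then $\zeta=y-\hat y$ is typical, and*

$$\#\{i:|\hat y_i|\le u\}\le C(u+1)n\sigma\quad(u\ge0),\qquad\#\{i:|\hat y_i|\le\Lambda\}\ge cn\sigma.\tag{10}$$

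**Proof.** Suppose first that $\min\{\sigma_p,\sigma_d\}\ge n^{-2}$. Then one of $O(n\ln n)$ fixed values of $\lambda$ satisfies the condition of Lemma 3.4. Take $\bar\sigma_d=\sigma_p/\lambda$, so that $\zeta=(h_p-\lambda h_d)/\sigma_p$ and $\|\zeta\|^2=\tilde n-O(1)$. A vector of this length with uniform direction in $H$ is a multiple of $g-P_{H^\perp}g$. With probability $1-\exp(-cn^{1/3})$ it has the form required in Lemma 4.4. By Lemma 3.4, $\zeta$ is typical outside a negligible set.

By (7) and (8), $\#\{|y_i|\le u\}\le Cun\sigma$ for $u\ge1$, and $\#\{|y_i|\le1\}\ge cn\sigma$. Note that $n\sigma\ge n^{0.8}$. Applying (T1) to the condition "$|\hat y_i|\le u$ and $|\zeta_i|\le1$" gives the first part of (10). Again by (T1),

$$\#\{|\hat y_i|>\Lambda,\ |y_i|\le1\}\le\sum_{|\hat y_i|>\Lambda}\exp\big(-(|\hat y_i|-1)^2/2\big)+n^{0.7}.$$

For large $\Lambda$ this is less than half of $\#\{|y_i|\le1\}$, which gives the second part of (10). A further use of (T1) now shows that

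$$\#\{0<y_i\le1\}\ge cn\sigma,\qquad\#\{-1\le y_i<0\}\ge cn\sigma.\tag{11}$$

Comparison with (7) yields $\min\{\sigma_p,\sigma_d\}\ge c\sigma$.

It remains to exclude $\sigma_p<n^{-2}$; the dual case is symmetric. Here $\|h_p\|\le n^{-3/2}$. By (7), $\beta$ consists of $\{i:\hat x_i>1/n\}$ and at most $Cn^{0.1}$ other indices. So $\beta$ belongs to a list of $\exp(O(n^{0.1}\ln n))$ sets determined by $V$.

For a fixed basis in this list, $h_d$ spans the intersection of $H\ominus\tilde L$ with $E'\oplus\mathbf R\eta$, which is a uniformly distributed line in the latter space. Both $E'\oplus\mathbf R\eta$ and $\mathbf R^\nu$ contain $\mathbf R^\nu\cap H$ with codimension $O(\ln n)$. Lemma 4.4 in $\mathbf R^\nu$ and a union bound over the list show that $-(h_d)_\nu/\sigma_d$ satisfies (T1) outside a negligible set. The derivation of (11), applied on $\nu$ to $y=-s^*/\sigma_d$ and $\hat y=-\hat s/\sigma_d$, then produces a negative component of $s^*$. This is impossible. □

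Thus the algorithm is uncertain about the sign of $z_i^*$ at order $n\sigma$ indices. A Newton system imposes one linear relation at each index, and no line is close to both half-axes of $\{x_i,s_i\ge0,\ x_is_i=0\}$. This limits the progress of one step.

**Lemma 4.6.** *Let primes refer to the frame after one more basic system. On $\mathcal R\cap\{\sigma\ge n^{-1/10}\}$, outside a negligible set for $V$ and one for $V'$, we have $\sigma'\ge c\sigma$.*

**Proof.** We may assume that the system is non-singular. Let $J=\{i:|\hat y_i|\le\Lambda\}$. Write $\hat x'=w+au$ and $\hat s'=w'+bv$ with $w,w'\in W$. If $ab\ne0$, then (3) gives

$$(1-p_i)(\hat x_i'-w_i)/a+p_i(\hat s_i'-w_i')/b=r_i.$$

Otherwise $\hat x'=w$ or $\hat s'=w'$. In each case the point $(\hat x_i'/\sigma_p,\hat s_i'/\bar\sigma_d)$ lies on a line $\ell_i$ in the plane. These lines form three algebraic families with $O(\ln n)$ parameters, determined by $V,p,r$.

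Every line makes an angle of at least $\pi/4$ with one of the axes. The points of that axis within distance $1$ of the line form an interval of length less than $3$. Hence, for $i\in J$ and $g\sim N(0,1)$, the point $((\hat y_i+g)_+,(\hat y_i+g)_-)$ is at distance at least $1$ from any given line with probability at least $c$. Property (T1) holds for all parameter values simultaneously. With (10), it shows that $(x_i^*/\sigma_p,s_i^*/\bar\sigma_d)$ is at distance at least $1$ from $\ell_i$ for at least $cn\sigma$ indices in $J$. Therefore

$$\|(h_p')_J\|^2+\|(h_d')_J\|^2\ge cn\sigma^3.\tag{12}$$

In particular $\sigma'\ge c\sigma^{3/2}\ge n^{-1/5}$, so Lemma 4.5 applies to $V'$.

We next show that the new errors cannot be concentrated on $J$. Let $\phi=h_p'/\sigma_p'+h_d'/\bar\sigma_d'$, so that $\|\phi\|=\|\zeta'\|$. With $\epsilon=\operatorname{sgn}\hat y'$ we have

$$\phi=\epsilon\circ\zeta'+k+2f,\qquad k=|\hat y'|-\hat x'/\sigma_p'-\hat s'/\bar\sigma_d',\qquad f=(\epsilon\circ y')_-.$$

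Here $0\le f_i\le|\zeta_i'|$, and $f_i=0$ unless $|\zeta_i'|>|\hat y_i'|$. Integrate the counts in (T1) over the levels of $|\zeta_i'|$ up to $\ln n$, and use (T2) above that level. Since $\hat y\in W'$ and $\sigma'\le2\sigma$, (10) for the two frames gives

$$F:=\sum_{|\zeta_i'|>|\hat y_i'|}\zeta_i'^2\le Cn\sigma,\qquad\|\zeta_J'\|^2\le Cn\sigma.$$

The equality of norms and (T3) imply

$$\|k+2f\|^2=-2(\epsilon\circ\zeta')^T(k+2f)\le2n^{0.2}\big(\|k+2f\|+2\sqrt F\big)+4F.$$

Hence $\|k+2f\|^2\le Cn\sigma$, and so $\|\phi_J\|^2\le Cn\sigma$. Since $2h_p'=\sigma_p'(\phi+\zeta')$ and $2h_d'=\bar\sigma_d'(\phi-\zeta')$, the left side of (12) is at most $C\sigma'^2n\sigma$. □

**Proposition 4.7.** *There are constants $c_0\in(0,1)$ and $c_1>0$ with the following property. If an algorithm solves at most $t\le c_1\ln n$ Newton systems, then with probability $1-o(1)$, uniformly over algorithms, its output $x$ is either infeasible or satisfies*

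$$e^Tx-e^Tx^*\ge c_0^{t+1}n.$$

**Proof.** Apply Lemma 2.1 and append the projection of $x-e$, for a total of at most $3t+1$ basic systems. Initially $\sigma\ge\|x^*-e\|/\sqrt m\ge\sqrt{d/m}$. If $c_1$ is small, Lemmas 3.2 and 4.6 apply at every step. With Lemma 4.5, they show that the final frame has $\sigma_p\ge c^{t+1}$ with probability $1-o(1)$.

For feasible $x$ we have $x-e\in V_+$, and so $\|x-x^*\|\ge\|h_p\|\ge c^{t+1}\sqrt n$. Apply Lemma 3.6 with $U=\{1,\dots,n\}$ and $\tau=\min\{\bar\tau,c^{t+1}/(2C_1)\}$. It gives $s^{*T}x>n\tau^3$, and (1) completes the proof. □

For $\varepsilon\le n^{1-\gamma}$, it follows that an algorithm finds an $\varepsilon$-optimal solution within $c\ln n$ systems only with probability $o(1)$. Together with Proposition 4.3, this proves our main result.

**Theorem 4.8.** *Fix $0<\gamma\le\frac12$. Let $n$ be sufficiently large, $\gamma n\le m\le(1-\gamma)n$ and $0\le\varepsilon\le n^{1-\gamma}$.*

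(i) *Every algorithm, in the sense of Section 2, that finds an $\varepsilon$-optimal solution of RLP with probability at least $\frac12$ solves an expected number of at least $c\ln n$ Newton systems.*

(ii) *The algorithm of Section 2 finds exact solutions of RLP and RLD with probability one, and solves an expected number of at most $C\ln n$ Newton systems.*

**Remark 4.9.** For $\varepsilon>0$, strictly positive scalings suffice to find an $\varepsilon$-optimal solution with $O(\ln n)$ systems on average. Replace the entries $0,1$ of $p$ by $\vartheta,1-\vartheta$. In step 3, put $\alpha=\varepsilon/(2n)$ and ask instead that $(x(w)+\alpha e,\ s(w)+\alpha e)/(1+\alpha)$ be feasible with gap at most $\varepsilon$. For almost every $L$, any sequence $\vartheta\to0$ has a subsequence along which the partitions are constant and the iterates converge to those of the original algorithm, with ties broken in some way. Section 4.1 does not depend on how ties are broken, so on $\mathcal E_j$ attempt $j$ succeeds for all small $\vartheta$. The number of systems is bounded in terms of $n$, and Fatou's lemma gives the bound for sufficiently small $\vartheta=\vartheta(n,m,\varepsilon)$.

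Part (i) applies in particular to the predictor–corrector method of [10,13], which solves two systems per iteration. Although that method is asymptotically quadratically convergent, with high probability its gap stays above a fixed geometric sequence during the first $c\ln n$ iterations. The cases $m/n\to0$ and $m/n\to1$ are not covered by our proofs.

## Appendix

**Proof of Lemma 3.5.** By Kashin's theorem [14, Chapter 6], with probability $1-\exp(-cn)$ every $h\in L\cup L^\perp$ satisfies $\|h\|\le C\|h\|_1/\sqrt n$. By (1), $x^*-e$ and $s^*-e$ have $l_1$-norm at most $2n$. This gives $\|z^*\|\le C\sqrt n$. For (7) and (8) it suffices to treat one $\theta\le1$ and then sum over dyadic scales.

Apply Lemma 3.3 to the zero frame. Given the optimal basis, the vector $y=|z^*|$ has, on the simplex $\{y>0:e^Ty=n\}$, the density

$$F(y)\propto(1+a^2)\,\|x^*-e\|^{-m-1}\|s^*-e\|^{-d-1},\qquad a=\frac{e^Tx^*-m}{\sqrt{md}}.$$

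Here $|a|\le C$, $\|x^*-e\|^2\ge d$ and $\|s^*-e\|^2\ge m$.

Put $\psi_i=y_i+\theta(1-\exp(-y_i/\theta))$ and $\Pi(y)=n\psi/e^T\psi$. The map $\Pi$ sends the simplex into itself. It is injective, because proportional vectors $\psi$ come from componentwise ordered vectors $y$ with equal sums. Let $Z=\sum_i\exp(-y_i/\theta)$. The derivative $\psi_i'=1+\exp(-y_i/\theta)$ lies between $2^{\exp(-y_i/\theta)}$ and $2$, so the Jacobian of $\Pi$ is

$$\Big(\frac n{e^T\psi}\Big)^n\cdot\frac1n\sum_i\frac{\psi_i}{\psi_i'}\cdot\prod_i\psi_i'\ \ge\ \tfrac12\exp(-n\theta)\,2^Z.$$

The map moves $x^*$ by at most $\theta(\sqrt n+\|x^*\|)\le C\theta\|x^*-e\|$, and similarly for $s^*$. Hence $F(y)\le C\exp(Cn\theta)F(\Pi(y))$. A change of variables gives $E[2^Z]\le C\exp(Cn\theta)$, and Markov's inequality gives (7).

For (8), arrange the basic coordinates in $\lfloor m/2\rfloor$ pairs. Condition on the pair sums and on all coordinates outside the pairs. At least half of the sums are at most $C$. When such a pair varies with everything else fixed, $a$ is constant and $\|x^*-e\|^2$ changes by $O(1)$. Its conditional density is therefore within a constant factor of the uniform one, and its first member is at most $\theta$ with conditional probability at least $c\theta$. The count dominates a binomial variable with mean $cn\theta$, and Chernoff's bound applies. The dual case is symmetric. □

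For the second proof, let $\omega(\mathcal S)=E\sup_{f\in\mathcal S}g^Tf$ denote Gaussian width. We use Gaussian concentration and the following facts about a standard Gaussian matrix $G$.

(G1) If $G$ has $k+1$ rows and $\mathcal S$ is a set of unit vectors with $\omega(\mathcal S)\le0.8\sqrt k$, then $\operatorname{Ker}G$ meets $\mathcal S$ with probability at most $C\exp(-ck)$ (Gordon [7]).

(G2) If $G$ is $(n_1+q)\times n_1$ with $q\ge4$, then $\|G^+\|_F\le C\sqrt{n_1/q}$ and $\|G^+\|\le C\sqrt{n_1+q}/q$ with probability at least $1-2\exp(-q)$ [8, Proposition 10.4].

(G3) If $\mathcal S$ lies in the unit ball and contains $0$, then $E\sup_{f\in\mathcal S}\|MGf\|\le C(\|M\|_F+\|M\|\omega(\mathcal S))$ for every fixed matrix $M$ (Chevet's inequality [19]).

**Proof of Lemma 3.6.** By rounding down to dyadic scales, it suffices to fix $\tau$, put $\rho=\rho(\tau)$, and treat the hypotheses with $\kappa_0,\rho$ replaced by $2\kappa_0,3\rho$. We may assume that $n\tau$ exceeds a large constant. Let $\kappa$ be a small constant, and condition on a vector $z^*$ satisfying Lemma 3.5 with $\theta_*=\tau\sqrt\kappa$. Choose $I\subset\beta$ with $|I|=k=\lfloor cn\tau\rfloor$ and $x_i^*\le\tau$ on $I$.

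*Step 1: the conditional distribution.* Let $u=x^*-e$, $v=s^*-e$ and $H=\{u,v\}^\perp$. These vectors solve (3) with $p$ the indicator of $\beta$ and $r=-e$, and they determine whether $\beta$ is optimal. By the proof of Lemma 3.1 and (6), $L=\mathbf Ru\oplus\operatorname{Ker}G$. Here $G:H\to\mathbf R^{m-1}$ has density proportional to $\det(G|_E)^2$ with respect to Gaussian measure, and $E=P_H(\mathbf R^\beta\cap v^\perp)$.

Choose $E_1\subset\mathbf R^{\beta\setminus I}\cap H\subset E$ of dimension $n_1=m-k-2$. Let $G_1=G|_{E_1}=Q\Sigma O^T$ be a singular value decomposition. On $H\ominus E_1$, split $G$ into $G_2=Q^TG$ and its component $G_3$ orthogonal to the range of $Q$, which has $k+1$ rows. Then

$$\det(G|_E)^2=\det(G_1^TG_1)\,\det(G_3|_{E\ominus E_1})^2.$$

Hence $\Sigma,O,G_2,G_3$ may be taken independent, with $O$ uniformly distributed and $G_2$ Gaussian. The first factor raises the number of degrees of freedom of the Wishart matrix $G_1^TG_1$ by two. So (G2) gives

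$$\|\Sigma^{-1}\|_F\le C\sqrt{n/k},\qquad\|\Sigma^{-1}\|\le C\sqrt n/k\tag{13}$$

with probability $1-2\exp(-k)$. By the moments of $\chi^2$ variables, the density of $G_3$ with respect to Gaussian measure has $L^2$-norm $O(k)$. Thus (G1) holds for $G_3$ with different constants.

Decompose each $h\perp v$ as $h=h_1+f+\alpha u/\|u\|$, with $h_1\in E_1$ and $f\in H\ominus E_1$. For $h\in L$,

$$G_3f=0,\qquad h_1=-O\Sigma^{-1}G_2f.\tag{14}$$

*Step 2: a bound for $f$.* Put

$$\Psi(h)=\min_{X\subset I,\ |X|\le\kappa k}\|(h_{I\setminus X})_-\|+s^{*T}|h|/\rho.$$

Let $\mathcal S$ be the set of all $f$ with $\|f\|\le1$ that come from some $h\perp v$ with $\Psi(h)\le\kappa$. For such $h$ we have $h_\nu=f_\nu-\alpha e/\|u\|$, so

$$|\alpha|\,e^Ts^*/\|u\|\le\kappa\rho+\|s^*\|.$$

By (7), $e^Ts^*\ge cn$. Hence $|\alpha|\le C$, $\|h_\nu\|\le C$ and $\|f_I-h_I\|\le C\sqrt\tau$.

We bound $g^Tf$ on three blocks. The vector $f_{\beta\setminus I}$ lies in a fixed plane and contributes at most $\sqrt2$ to the width. On $I$,

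$$g_I^Tf_I\le\|(g_I)_+\|+\max_{X\subset I,\ |X|\le\kappa k}\|g_X\|+(\kappa+C\sqrt\tau)\|g_I\|.$$

The first two terms have means at most $\sqrt{k/2}$ and $C\sqrt{k\kappa\ln(1/\kappa)}$. On $\nu$,

$$g_\nu^Tf_\nu\le C|e^Tg_\nu|/\sqrt n+s^{*T}|h|/\theta_*+C\|(|g_\nu|-s^*_\nu/\theta_*)_+\|.$$

Since $E(|g_i|-b)_+^2\le2\exp(-b)$, (7) bounds the mean of the right side by $C+C\kappa^{1/4}\sqrt k$. Thus $\omega(\mathcal S)\le0.8\sqrt k$ if $\kappa$ and $\bar\tau$ are small and $k$ is large.

By (G1) and (14), with probability $1-C\exp(-ck)$ every $h\in L$ has $\|f\|\le\Psi(h)/\kappa$. Choose $\kappa_0$ so that $2\kappa_0n\tau\le\kappa k$. For $h=x-x^*$, the hypotheses of the lemma give $\Psi(h)\le C\rho$, with $X=I\setminus U$. Hence $f\in R\mathcal S$ and $|\alpha|\le CR$, where $R=C\rho$.

*Step 3: a bound for $h_1$.* By (14), $h_1\in O\mathcal W$ with $\mathcal W=-R\Sigma^{-1}G_2\mathcal S$. Let $r_0=\sup_{w\in\mathcal W}\|w\|$. As functions of $G_2$, the quantities $r_0$ and $\omega(\mathcal W)$ have Lipschitz constants $R\|\Sigma^{-1}\|$ and $R\|\Sigma^{-1}\|_F$. The mean of the first is bounded by (G3), and the mean of the second by $R\|\Sigma^{-1}\|_F\,\omega(\mathcal S)$. By (13), with probability $1-C\exp(-ck)$,

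$$r_0\le C\tau\sqrt n,\qquad\omega(\mathcal W)\le C\rho\sqrt n.$$

This proves $\|x-x^*\|\le C\tau\sqrt n$.

For the other assertion, consider the convex $1$-Lipschitz function

$$\Phi(h)=\|(|h|-x^*/2)_+\|=\max_{\|y\|\le1}\big(y^Th-x^{*T}|y|/2\big),$$

and put $\Xi(M)=\sup_{w\in\mathcal W}\Phi(Mw)$. We compare $O$ with a Gaussian map $G_0:\mathbf R^{n_1}\to E_1$, as in [17]. The polar decomposition gives a coupling with $E[G_0\mid O]=bO$, where $b$ is the mean singular value. Hölder's inequality, applied to the second and fourth moments of the singular values, gives $b\ge\sqrt{n_1/3}$. By Jensen's inequality, the exponential moments of $\Xi(O)$ are at most those of $\Xi(G_0/b)$, which is a $C\tau$-Lipschitz function of $G_0$. Hence

$$\Xi(O)\le E\,\Xi(G_0/b)+\rho$$

with probability $1-\exp(-ck)$.

The increments of the process $y^TG_0w$ are dominated by those of $\sqrt2(r_0y^Tg_\beta+w^Tg')$, where $g_\beta\in\mathbf R^\beta$ and $g'$ are independent standard Gaussian vectors. The Sudakov–Fernique inequality, which compares expected suprema also for Gaussian processes with equal non-zero means [20], gives

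$$E\,\Xi(G_0/b)\le E\,\Phi(C\tau g_\beta)+C\omega(\mathcal W)/\sqrt n.$$

By (7), $E\,\Phi(C\tau g_\beta)^2\le C\tau^2\sum_{i\in\beta}\exp(-x_i^*/(C\tau))\le C\rho^2$. Therefore

$$\Phi(x-x^*)\le\Xi(O)+\|f\|+|\alpha|\le C\rho.$$

The dual statement follows by interchanging $L$ and $L^\perp$. □
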